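# A lower bound on the number of smoothing parameters for multi-leader–multi-follower games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-leader–multi-follower game with a unique followers' response reduces to a nonsmooth Nash game among the leaders. Hori, Tsuyuguchi and Fukuda smooth the response with one parameter and give conditions under which limits of the smoothed solutions are stationary. We ask whether a better smoothing can always approach a Nash equilibrium when one exists. We consider all uniformly Lipschitz families of smooth responses that are common to the leaders and, like the followers' data, definable in an o-minimal structure (for example, semialgebraic). Suppose that at some interior strategy profile exactly one follower constraint is degenerate, and each of the $N\ge2$ leaders can switch it. We prove that every such family with fewer than $N+\kappa$ parameters misses all equilibria of an open set of nonconvex games that have equilibria, however the parameters are tuned. Here $\kappa$ is half the rank of a form built from the curvature of the switching surface. The bound is attained for two leaders and for aggregative switching surfaces, provided that all kinks are of the above type and $\kappa$ is constant. A family with $N+\kappa$ parameters then approaches every interior equilibrium, for almost every linear perturbation of smooth costs. Finally, we show that the exact number is $N+d-1$ for a follower who projects the sum of the strategies onto a ball in $\mathbb R^d$.

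## 1 Introduction

In a multi-leader–multi-follower game (MLMFG), several leaders move simultaneously, and followers then play a Nash game that depends on these moves. When the followers' equilibrium $y(x)$ is unique, it can be substituted into the leaders' costs. The resulting single-level game is nonsmooth wherever a follower's constraint switches between active and inactive.

Smoothing is a standard way to remove these kinks. Facchinei et al. [6] developed it for one leader, and Hu and Fukushima [10] for games with shared linear complementarity constraints. Herty et al. [7] treated a convex quadratic class with an explicit response. Hori et al. [9] allowed nonlinear follower constraints. They replace $y$ by a Fischer–Burmeister approximation $y_\varepsilon$ and solve a differentiable variational inequality (VI). Under a hypothesis on the limits of $\nabla y_\varepsilon$, the accumulation points as $\varepsilon\to0$ are Clarke stationary equilibria. An attraction of this approach is that all leaders face the same response, whereas formulations such as [8] give each leader a copy of the followers' variables.

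The theorem of [9] does not say whether a Nash equilibrium, when one exists, is among the limits. With one leader it is, because minimizers of the smoothed costs accumulate at minimizers. With several leaders there are reasons for doubt. Equilibria at kinks can form continua [5], as they do under shared constraints [2]. Smoothing selects from such a continuum, an idea that goes back to Nash [13], and requiring equal multipliers across leaders is a real restriction [11]. For generalized Nash games, Nabetani et al. [12] recover the lost equilibria by adding parameters to the VI. To our knowledge, no lower bound on the number of parameters is known for response smoothing.

In this paper we prove such a bound. A *smoothing scheme* will be any definable, uniformly Lipschitz family of differentiable approximations of $y$. The family is fixed before the leaders' costs, but its parameters may be tuned with full knowledge of the game. We assume smooth definable follower data that satisfy the assumptions of [9]. Our contributions are the following.

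1. Suppose that at an interior point exactly one constraint is degenerate and the response is nonsmooth in every leader's variable. We attach to this point an integer $\kappa\ge0$, its *twist*. For every scheme with fewer than $N+\kappa$ parameters, there is an open set of costs for which Nash equilibria exist and none can be approached (Theorem 4.4). This applies to the method of [9].
2. If all kinks are of this type and have the same twist, the bound is exact for two leaders and for aggregative switching surfaces (Corollary 4.8). The matching scheme approaches every interior equilibrium for almost every linear perturbation of smooth costs. All its limits are Clarke stationary.
3. A flat switching surface has $\kappa=0$, while one quadratic constraint in $\mathbb R^d$ can give $\kappa=d-1$. Hence no fixed number of parameters suffices for the nonlinear constraints admitted in [9], even with two leaders and one follower.

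The closest analytical result is due to Schechtman [15]. He showed that gradient limits of a one-parameter definable family project onto the gradient of the limit function along the strata of a stratification. We prove a rank inequality that plays this role for any number of parameters. Its linear-algebraic core is the classical obstruction in Pfaff's problem [1].

Section 2 collects the tools. Section 3 describes the game and its kinks. Section 4 proves the lower bound and constructs the matching scheme. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We write $\nabla F$ for the transposed Jacobian of $F$, $DF$ for its derivative, and $\nabla_\nu$ for $\nabla_{x^\nu}$. The symbol $\partial_\nu$ denotes the Clarke generalized derivative in $x^\nu$ with the other variables $x^{-\nu}$ fixed.

Fix an o-minimal structure on the real field, and call its sets and maps *definable*. The reader may take the semialgebraic sets. A larger structure also contains $\exp$, $\log$, and all analytic functions restricted to compact boxes. Definable subsets of $\mathbb R$ are finite unions of points and intervals, and first-order formulas preserve definability. The dimension of a definable set is the largest dimension of a $C^1$ submanifold contained in it.

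**Proposition 2.1** ([3, 4]).

- (D1) A definable function on $(0,a)$ has a limit in $[-\infty,\infty]$ at $0$.
- (D2) A definable family of nonempty sets has a definable selection.
- (D3) A definable map on $Z\times(0,a)$, with $Z$ open and nonempty, is $C^2$ on $Z'\times(0,a')$ for some open box $Z'\subset Z$ and some $a'>0$.
- (D4) If $e\colon P\to\mathbb R$ is definable, all but finitely many of its level sets have dimension less than $\dim P$.

Property (D3) is $C^2$ cell decomposition, applied to the lowest band above an open cell.

**Lemma 2.2.** Let $\Phi$ be a $C^1$ map from a manifold to $\mathbb R^n$ with $\Phi(z^0)=0$ and $D\Phi(z^0)$ onto. For every neighborhood $V$ of $z^0$ there is $\delta>0$ such that every continuous $\tilde\Phi$ with $\|\tilde\Phi-\Phi\|\le\delta$ on $V$ has a zero in $V$.

*Proof.* For small $\delta$, the map $\Phi$ has a continuous right inverse $\sigma$ from the ball $\|v\|\le\delta$ into $V$. Apply Brouwer's theorem to $v\mapsto v-\tilde\Phi(\sigma(v))$. ∎

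Now let $N\ge2$. Let $X^\nu\subset\mathbb R^{n_\nu}$ be compact, convex and definable, with nonempty interior, and put $X=X^1\times\dots\times X^N\subset\mathbb R^n$. A point $x\in X$ is a *Nash equilibrium* for costs $f^\nu$ if $x^\nu$ minimizes $f^\nu(\cdot,x^{-\nu})$ on $X^\nu$ for every $\nu$. It is *strict* if these minimizers are unique. The next lemma uses matching pennies to remove all equilibria outside a given neighborhood.

**Lemma 2.3.** Let $U^\nu$ be open balls with centers $x^{0,\nu}$ and closures in $\operatorname{int}X^\nu$. Let $U=\prod_\nu U^\nu$ and $C>0$. There are $C^\infty$ functions $\psi^\nu$ on $\mathbb R^n$ such that:

- (i) $\psi^\nu(x)=0$ whenever $x^\nu\in U^\nu$ or $x^{-\nu}=x^{0,-\nu}$;
- (ii) for any functions $f^\nu\colon X\to[-C,C]$, every Nash equilibrium for the costs $f^\nu+\psi^\nu$ lies in $U$.

*Proof.* Let $\beta_\nu(x^\nu)$ be smooth, equal to $1$ at $x^{0,\nu}$, and zero outside $U^\nu$. For $\nu=1,2$, let $\alpha_\nu(x^\nu)\in[-1,1]$ be smooth, vanish on $U^\nu$, and take both values $\pm1$ on $X^\nu$. Put
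$$
w^1=\alpha_1^2+\alpha_1\alpha_2,\qquad w^2=\alpha_2^2-\alpha_1\alpha_2,\qquad
\psi^\nu=-4C\Big(1-\prod_{\mu\ne\nu}\beta_\mu\Big)w^\nu\quad(\nu=1,2),
$$
and $\psi^\nu=0$ for $\nu\ge3$. Then (i) holds.

Let $x$ be a Nash equilibrium. Suppose that player $\nu\in\{1,2\}$ has a rival $\mu$ with $x^\mu\notin U^\mu$. Then the product vanishes, and the player can achieve $w^\nu=1+|\alpha_{3-\nu}|$ by a deviation. Since $|f^\nu|\le C$, it follows that
$$
w^\nu(x)\ge\tfrac12+|\alpha_{3-\nu}|.
$$
In particular $\alpha_\nu\ne0$, so $x^\nu\notin U^\nu$. If $x\notin U$, this argument applies to at least one of players 1 and 2, and hence to both. Adding the two inequalities gives $\alpha_1^2+\alpha_2^2\ge1+|\alpha_1|+|\alpha_2|$, which is impossible. ∎

## 3 The multi-leader–multi-follower games and their kinks

Leader $\nu$ chooses $x^\nu\in X^\nu$ and has a $C^1$ cost $\theta^\nu(x,y)$. Given $x$, follower $\omega\in\{1,\dots,M\}$ solves
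$$
\min_{y^\omega}\ \gamma^\omega(x,y^\omega,y^{-\omega})\quad\text{s.t.}\quad g^\omega(x,y^\omega)\le0.
$$
Let $y\in\mathbb R^m$ collect the followers' variables, let $g=(g_i)$ collect their constraints, and put $G=(\nabla_{y^\omega}\gamma^\omega)_\omega$. The following is assumed throughout.

**Assumption 3.1.** For $x$ in an open definable set $O\supset X$:

- (F1) $\gamma^\omega$ and $g^\omega$ are $C^\infty$, definable, and convex in $y^\omega$;
- (F2) each follower's feasible set is nonempty and compact;
- (F3) the linear independence constraint qualification holds at all feasible points;
- (F4) $\nabla_yG(x,y)$ is positive definite.

By [9, Section 4.1], the followers' equilibrium $y(x)$ and its multiplier $\lambda(x)$ are unique and locally Lipschitz. They are definable because the Karush–Kuhn–Tucker (KKT) conditions are. Put $\Theta^\nu(x)=\theta^\nu(x,y(x))$.

**Definition 3.2.** A *leader–follower (LF) Nash equilibrium* is a Nash equilibrium for the costs $\Theta^\nu$. A point $x\in X$ is a *C-stationary Nash equilibrium* if $0\in\partial_\nu\Theta^\nu(x)+\mathcal N_{X^\nu}(x^\nu)$ for all $\nu$, where $\mathcal N$ is the normal cone.

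Every LF Nash equilibrium is C-stationary. We call $x\in O$ a *kink* if $g_i(x,y(x))=\lambda_i(x)=0$ for some $i$, and a *simple kink* if there is exactly one such $i$. Away from the kinks, $y$ is $C^\infty$ by the implicit function theorem. The following normal form is standard sensitivity analysis.

**Lemma 3.3.** On a ball $B$ around a simple kink $\bar x$,
$$
y(x)=y^0(x)+c(x)\,|s(x)|,\qquad\langle b,c(x)\rangle=1,\tag{1}
$$
where $b\in\mathbb R^m$ and the maps $y^0,c\colon B\to\mathbb R^m$ and $s\colon B\to\mathbb R$ are definable and $C^\infty$. The kinks in $B$ are the zeros of $s$.

*Proof.* Let $i$ be the degenerate index and $J=\{j\mid\lambda_j(\bar x)>0\}$. Consider the equations
$$
G(x,y)+\nabla_yg_J(x,y)\lambda_J+\alpha\nabla_yg_i(x,y)=0,\qquad g_J(x,y)=0
$$
in the unknowns $(y,\lambda_J)$. At $(x,\alpha)=(\bar x,0)$, the derivative $L$ of the first equation in $y$ is positive definite, and $A=\nabla_yg_J$ has full column rank. So there is a definable $C^\infty$ local solution, with $y$-part $\eta(x,\alpha)$.

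Differentiating in $\alpha$ gives $L\dot\eta+A\dot\lambda_J+\nabla_yg_i=0$ and $A^\top\dot\eta=0$. Thus $\dot\eta\ne0$ by (F3), and $\langle\nabla_yg_i,\dot\eta\rangle=-\dot\eta^\top L\dot\eta<0$. Hence $g_i(x,\eta(x,\alpha))=0$ has a smooth solution $\alpha(x)$, which has the sign of $g_i(x,\eta(x,0))$. The KKT conditions now give $y(x)=\eta(x,\max\{\alpha(x),0\})$, and the kinks near $\bar x$ are the zeros of $\alpha$.

Write $\eta(x,\alpha)=\eta(x,0)+2\alpha\tilde c(x,\alpha)$ and $c_0(x)=\tilde c(x,\alpha(x))$. Then (1) holds with $b=c_0(\bar x)\ne0$, $y^0=\eta(\cdot,0)+\alpha c_0$, $s=\langle b,c_0\rangle\alpha$ and $c=c_0/\langle b,c_0\rangle$. ∎

A simple kink $\bar x$ is *shared* if $y(\cdot,\bar x^{-\nu})$ is nondifferentiable at $\bar x^\nu$ for every $\nu$. Equivalently, $\nabla_\nu s(\bar x)\ne0$ for every $\nu$. We then shrink $B$ so that these gradients do not vanish on $B$, and call $W=\{x\in B\mid s(x)=0\}$ the *switching surface*.

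Let $a_\nu(x)\in\mathbb R^n$ have $\nabla_\nu s(x)$ as its $\nu$th block and zeros elsewhere. These vectors are orthogonal, and their sum is $\nabla s$. For $x\in W$, (1) gives
$$
\partial_\nu y(x)=\{\nabla_\nu y^0+t_\nu\nabla_\nu s\,c^\top\mid |t_\nu|\le1\},\qquad
\partial_\nu\Theta^\nu(x)=\nabla_\nu\theta^\nu+\partial_\nu y(x)\nabla_y\theta^\nu.\tag{2}
$$
Consequently $x\in W\cap\operatorname{int}X$ is C-stationary if and only if $\Phi(x,t)=0$ for some $t\in[-1,1]^N$, where
$$
\Phi(x,t):=\Big(\nabla_\nu\theta^\nu+\big(\nabla_\nu y^0+t_\nu\nabla_\nu s\,c^\top\big)\nabla_y\theta^\nu\Big)_{\nu=1}^N\tag{3}
$$
and the derivatives of $\theta^\nu$ are taken at $(x,y(x))$. Note that each leader has its own slope $t_\nu$.

**Definition 3.4.** For $x\in W$, let $T_\nu=\nabla_\nu s(x)^\perp\subset\mathbb R^{n_\nu}$ and $\mathcal D(x)=T_1\times\dots\times T_N$. For $t\in\mathbb R^N$ define a skew-symmetric form on $\mathcal D(x)$ by
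$$
\Omega_t(\xi,\xi')=\sum_{\mu,\nu}(t_\nu-t_\mu)\,(\xi^\mu)^\top\nabla^2_{\mu\nu}s(x)\,\xi'^\nu .
$$
The *twist* at $x$ is $\kappa(x)=\frac12\max_t\operatorname{rank}\Omega_t$.

Replacing $s$ by $hs$, with $h$ smooth and nonzero, multiplies $\Omega_t$ by $h(x)$. So the twist depends only on $W$.

We call $W$ *aggregative* if it is given by an equation $\sigma(A_1x^1+\dots+A_Nx^N)=0$. Here each $A_\nu$ is a linear map onto $\mathbb R^d$, and $\sigma$ is definable and $C^\infty$ with $\nabla\sigma\ne0$. A flat switching surface is aggregative with $d=1$.

**Proposition 3.5.** If $N=2$, the twist is the rank of $\nabla^2_{12}s$ on $T_1\times T_2$. If $W$ is aggregative, the twist is the number of nonzero principal curvatures of $\{\sigma=0\}\subset\mathbb R^d$.

*Proof.* For $N=2$, the form $\Omega_t$ has zero diagonal blocks and off-diagonal block $(t_2-t_1)\nabla^2_{12}s$. In the aggregative case, the vectors $A_\nu\xi^\nu$ range independently over $\nabla\sigma^\perp$. In these variables, $\Omega_t$ is the Kronecker product of the matrix $(t_\nu-t_\mu)_{\mu,\nu}$ with the restriction of $\nabla^2\sigma$ to $\nabla\sigma^\perp$. The first factor has rank $2$ unless all $t_\nu$ are equal. ∎

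**Remark 3.1.** For $N=2$ and $n_1=n_2$, maximal twist is the nonvanishing rotational curvature of Phong and Stein [14].

## 4 Smoothing schemes and the equilibria they reach

### 4.1 Smoothing schemes

**Definition 4.1.** An *$r$-parameter smoothing scheme* is a definable map $(p,x)\mapsto y_p(x)$ on $P\times X$, with $\dim P\le r$, such that:

- each $y_p$ is $C^1$;
- $\nabla y_p(x)$ is bounded on $P\times X$;
- the error $e(p):=\max_{x\in X}\|y_p(x)-y(x)\|$ has infimum $0$.

The response $y_\varepsilon$ of [9], with $\varepsilon\in(0,1]$, is a one-parameter scheme, since it is locally Lipschitz in $(\varepsilon,x)$ up to $\varepsilon=0$ [9, Section 4.1]. Other definable complementarity functions, weights, shifts and regularization terms are covered as long as the Jacobians stay bounded. Some tameness assumption is needed for parameter counting to make sense, because $\mathbb R^r$ can be relabeled by $\mathbb R$.

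The smoothed game has costs $\theta^\nu(x,y_p(x))$. Let $F_p(x)\in\mathbb R^n$ stack their gradients in the leaders' own variables. As in [9], a *stationary Nash equilibrium* of the smoothed game is a solution $x\in X$ of the VI
$$
\langle F_p(x),x'-x\rangle\ge0\qquad\forall x'\in X.
$$

**Definition 4.2.** A point is *reachable* if it is a limit of stationary Nash equilibria of smoothed games with parameters $p_k$ such that $e(p_k)\to0$. A scheme is *complete* if, for all $C^\infty$ costs and almost every $q\in\mathbb R^n$, every LF Nash equilibrium in $\operatorname{int}X$ for the costs $\theta^\nu+\langle q^\nu,x^\nu\rangle$ is reachable.

### 4.2 Lower bound

For a $C^1$ map $\iota=(x,v)$ into $\mathbb R^n\times\mathbb R^n$, let
$$
S_\iota(\zeta,\zeta')=\langle Dv\,\zeta,Dx\,\zeta'\rangle-\langle Dv\,\zeta',Dx\,\zeta\rangle
$$
be the pullback of $dv\wedge dx$. This form vanishes if $\iota$ takes its values in the graph of a gradient. The next lemma shows that each parameter beyond the first adds at most $2$ to its rank, even in the limit.

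**Lemma 4.3.** Let $B\subset\mathbb R^n$ be an open ball, and let $(u_p)_{p\in P}$ be a definable family of $C^1$ functions on $B$ with $\dim P\le r$. Let $e\colon P\to(0,\infty)$ be definable with infimum $0$. Denote by $\Lambda$ the set of limits of sequences $(x^k,\nabla u_{p_k}(x^k))$ with $e(p_k)\to0$. If $Z\subset\mathbb R^h$ is open and $\iota\colon Z\to\Lambda$ is definable and $C^1$, then
$$
\operatorname{rank}S_\iota\le2(r-1)\quad\text{on }Z.
$$

*Proof.* Suppose not. Rank is lower semicontinuous, so we may shrink $Z$ until the inequality fails everywhere on it. The set $e(P)$ contains an interval $(0,a)$. By (D4), we may assume that $P_\epsilon:=e^{-1}(\epsilon)$ has dimension at most $r-1$ for all $\epsilon\in(0,a)$. Put
$$
\Delta(z,\epsilon)=\inf\{\|(x,\nabla u_p(x))-\iota(z)\|\mid p\in P_\epsilon,\ x\in B\}.
$$
Since $\iota(z)\in\Lambda$, the lower limit of $\Delta(z,\epsilon)$ as $\epsilon\to0$ is zero. By (D1), the limit is zero. By (D2), there are definable maps $p(z,\epsilon)\in P_\epsilon$ and $x(z,\epsilon)\in B$ such that
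$$
\iota_\epsilon(z):=\big(x(z,\epsilon),\nabla u_{p(z,\epsilon)}(x(z,\epsilon))\big)
$$
is within $\Delta(z,\epsilon)+\epsilon$ of $\iota(z)$. Thus $\iota_\epsilon\to\iota$ pointwise. By (D3), we may assume that $Z$ is a box and that $p$ and $\iota_\epsilon$ are $C^2$ on $Z\times(0,a)$.

Fix $\epsilon$. Near each point of a dense subset of $Z$, the map $p(\cdot,\epsilon)$ has a constant rank $j$, and $j\le\dim P_\epsilon\le r-1$. Its level set through such a point is a $C^2$ manifold of codimension $j$. On this manifold $p$ is constant, so the pullback of $v\cdot dx$ by $\iota_\epsilon$ is the differential of $u_p\circ x$. This pullback is therefore closed, which means that $S_{\iota_\epsilon}$ vanishes on the tangent space of the manifold. A bilinear form that vanishes on a subspace of codimension $j$ has rank at most $2j$. By lower semicontinuity,
$$
\operatorname{rank}S_{\iota_\epsilon}\le2(r-1)\quad\text{on }Z.\tag{4}
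$$

It remains to find a point where the derivatives converge. Let $\phi(z,\epsilon)$ be a component of $\pm(\iota_\epsilon-\iota)$. For each coordinate $i$ and integer $k\ge1$, the set
$$
\{z\in Z\mid\partial\phi/\partial z_i\,(z,\epsilon)\ge1/k\ \text{ for all }\epsilon<a/k\}
$$
is closed in $Z$. It has no interior, since integration along a segment in it would contradict $\phi\to0$. By Baire's theorem, some $z$ lies in none of these countably many sets. At this $z$, each partial derivative of $\iota_\epsilon-\iota$ has a limit by (D1), and that limit must be zero. Hence $S_{\iota_\epsilon}\to S_\iota$ at $z$, and (4) gives a contradiction. ∎

Fix a closed ball $\mathcal Y\subset\mathbb R^m$ that contains $y(X)$ in its interior. We compare costs in the norm of $C^2(X\times\mathcal Y)$.

**Theorem 4.4.** Suppose that Assumption 3.1 holds and that $\bar x\in\operatorname{int}X$ is a shared kink. Consider an $r$-parameter smoothing scheme with
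$$
r<N+\kappa(\bar x).
$$
Then there are $C^\infty$ costs $\hat\theta^\nu$, an open set $U\subset\operatorname{int}X$ and $\delta>0$ such that, for all $C^2$ costs $\theta^\nu$ within $\delta$ of $\hat\theta^\nu$:

- (a) a strict LF Nash equilibrium exists, and all LF Nash equilibria lie in $U$;
- (b) $\|F_p(x)\|\ge\delta$ whenever $x\in U$ and $e(p)\le\delta$;
- (c) no smoothed game with $e(p)\le\delta$ has a Nash equilibrium.

In particular, no LF Nash equilibrium of these games is reachable, and the scheme is not complete.

*Proof.* Take $B\subset\operatorname{int}X$ in (1), and put $u_p=\langle b,y_p-y^0\rangle$, which approximates $|s|$. Since $y$ is not differentiable, $e(p)>0$ for all $p$. Let $\Lambda$ be as in Lemma 4.3.

*Step 1: a missing tuple of slopes.* On $W\times(-1,1)^N$ define
$$
\iota(x,t)=\Big(x,\sum_\nu t_\nu a_\nu(x)\Big).
$$
For tangent vectors $(\xi,\tau)$ and $(\xi',\tau')$, differentiation gives
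$$
S_\iota=\sum_\nu\big(\tau_\nu\langle a_\nu,\xi'\rangle-\tau'_\nu\langle a_\nu,\xi\rangle\big)
+\sum_{\mu,\nu}(t_\nu-t_\mu)(\xi^\mu)^\top\nabla^2_{\mu\nu}s\,\xi'^\nu.
$$
The map $\xi\mapsto(\langle a_\nu,\xi\rangle)_\nu$ sends the tangent space of $W$ onto $H=\{\tau\mid\sum_\nu\tau_\nu=0\}$, and its kernel is $\mathcal D$. Let $\mathcal C$ be a complement of $\mathcal D$ in that tangent space. On $H\oplus\mathcal C\oplus\mathcal D$, the form $S_\iota$ has the matrix
$$
\begin{bmatrix}0&J&0\\-J^\top&*&*\\0&*&\Omega_t\end{bmatrix},
$$
where $J$ is nonsingular of order $N-1$. This matrix has rank $2(N-1)+\operatorname{rank}\Omega_t$. Since $\Omega_t$ is linear in $t$, the rank at $\bar x$ equals $2(N-1+\kappa(\bar x))>2(r-1)$ for some $t\in(-1,1)^N$.

Near $\bar x$, the surface $W$ is the graph of a definable smooth function, so Lemma 4.3 applies in these coordinates. It shows that $\iota(x^0,t^0)=:(x^0,v^0)\notin\Lambda$ for some $(x^0,t^0)$. Hence there is $\eta>0$ such that
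$$
\|\nabla u_p(x)-v^0\|\ge\eta\quad\text{whenever }\|x-x^0\|\le\eta\text{ and }e(p)\le\eta.\tag{5}
$$

*Step 2: the costs.* Let $\chi\ge0$ be smooth, compactly supported in $B$, and equal to $1$ near $x^0$. Fix $K>2\|\nabla^2s(x^0)\|$, and put
$$
\theta_0^\nu(x,y)=\chi(x)\big(\langle b,y-y^0(x)\rangle-t^0_\nu s(x)\big)+\tfrac K2\|x^\nu-x^{0,\nu}\|^2.
$$
Let $U^\nu$ be the open ball of radius $\delta_0$ around $x^{0,\nu}$, and let $U=\prod_\nu U^\nu$. Choose $\delta_0$ so small that on the closure of $U$ we have $\chi=1$, $2\|\nabla^2s\|<K$, $y^0\pm cs\in\mathcal Y$, $\|x-x^0\|\le\eta$, and
$$
\Big\|\sum_\nu t^0_\nu a_\nu(x)-K(x-x^0)-v^0\Big\|\le\eta/2.\tag{6}
$$
Take $\psi^\nu$ from Lemma 2.3 with $C=1+\max_\nu\max_{X\times\mathcal Y}|\theta_0^\nu|$, and set $\hat\theta^\nu=\theta_0^\nu+\psi^\nu$. Let $\delta\le1$ be so small that $e(p)\le\delta$ implies $y_p(X)\subset\mathcal Y$. By Lemma 2.3(ii), all LF Nash equilibria lie in $U$. So do all Nash equilibria of the smoothed games with $e(p)\le\delta$.

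*Step 3: proof of (b) and (c).* For the costs $\hat\theta^\nu$ and $x\in U$,
$$
F_p(x)=\nabla u_p(x)-\sum_\nu t^0_\nu a_\nu(x)+K(x-x^0).
$$
By (5) and (6), its norm is at least $\eta/2$ when $e(p)\le\eta$. Since $\nabla y_p$ is bounded, passing to the costs $\theta^\nu$ changes $F_p$ by $O(\delta)$, uniformly for $e(p)\le\delta$. This proves (b) for small $\delta$. A Nash equilibrium of a smoothed game in $U$ would be a zero of $F_p$, so (c) follows.

*Step 4: existence.* For the costs $\hat\theta^\nu$ and $x\in W\cap U$, the map (3) is
$$
\sum_\nu(t_\nu-t^0_\nu)a_\nu(x)+K(x-x^0).
$$
It vanishes at $(x^0,t^0)$. Its derivative there is onto, because the image contains both $\nabla s$ and $\nabla s^\perp$. By Lemma 2.2, for small $\delta$ the game with costs $\theta^\nu$ has a C-stationary point $x^*\in W\cap U$. Moreover, $x^*$ can be taken as close to $x^0$ as we wish by reducing $\delta$.

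On $U$, put $\Theta^\nu_\pm=\theta^\nu(x,y^0\pm cs)$. Up to $O(\delta)$ in the $C^2$ norm, these functions equal $(\pm1-t_\nu^0)s+\frac K2\|x^\nu-x^{0,\nu}\|^2$. So they are strictly convex in $x^\nu$. Since $\langle c,\nabla_y\theta^\nu\rangle=1+O(\delta)$, the difference $\Theta^\nu_+-\Theta^\nu_-$ has the sign of $s$. Hence $\Theta^\nu=\max\{\Theta^\nu_+,\Theta^\nu_-\}$ is strictly convex in $x^\nu$ on $U$. It follows that $x^{*,\nu}$ is the unique minimizer of $\Theta^\nu(\cdot,x^{*,-\nu})$ on $U^\nu$.

Finally, consider the unperturbed reduced cost of leader $\nu$ against $x^{0,-\nu}$. By Lemma 2.3(i), it equals $\chi(|s|-t^0_\nu s)+\frac K2\|x^\nu-x^{0,\nu}\|^2$. It is zero at $x^{0,\nu}$ and at least $K\delta_0^2/2$ on $X^\nu\setminus U^\nu$. By uniform continuity, a positive gap persists for $\theta^\nu$ and $x^*$ when $\delta$ is small. Thus $x^*$ is a strict LF Nash equilibrium. ∎

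**Remark 4.1.** The open set of costs in Theorem 4.4 contains polynomial costs. By (b), solving the smoothed VIs inexactly, with residuals tending to zero, does not help.

### 4.3 A scheme that attains the bound

**Definition 4.5.** A *separating map of order $\rho$* at a shared kink is a definable $C^\infty$ submersion $Q\colon W\to\mathbb R^\rho$, defined near the kink, such that $\ker DQ(x)\subset\mathcal D(x)$ for all $x$.

**Proposition 4.6.** Suppose that the twist is a constant $\kappa$ near a shared kink $\bar x$. If $W$ is aggregative or $N=2$, then there is a separating map of order $N-1+\kappa$ at $\bar x$.

*Proof.* Let $W$ be aggregative, and put $z=\sum_\nu A_\nu x^\nu$. By Proposition 3.5, the unit normal map $\mathbf n$ of $\{\sigma=0\}$ has constant rank $\kappa$. Choose $\kappa$ of its components, $\mathbf n_I$, with independent differentials. Then $\ker D\mathbf n_I=\ker D\mathbf n$ locally. Put
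$$
Q(x)=\big(\mathbf n_I(z),\ \langle\mathbf n(z),A_1x^1\rangle,\dots,\langle\mathbf n(z),A_{N-1}x^{N-1}\rangle\big).
$$
The first block is a submersion on $W$. Motions that keep $z$ fixed change the other $N-1$ components arbitrarily, so $Q$ is a submersion. If $DQ\,\xi=0$, then $\mathbf n$ is stationary along $\xi$, and so $\langle\mathbf n,A_\nu\xi^\nu\rangle=0$ for $\nu<N$. Tangency to $W$ gives the same for $\nu=N$. Thus $\xi\in\mathcal D$.

Now let $N=2$, and define $\Psi(x)=(x^1,\nabla_1s/\|\nabla_1s\|)$ on $W$. The kernel of $D\Psi(x)$ is $\{0\}\times V(x)$, where
$$
V(x)=\{\xi^2\in T_2\mid\nabla^2_{12}s\,\xi^2\perp T_1\}.
$$
This space has dimension $n_2-1-\kappa$, so $\Psi$ has constant rank $n_1+\kappa$. The manifold $W'=\{x\in W\mid x^2-\bar x^2\perp V(\bar x)\}$ has dimension $n_1+\kappa$. Its tangent space at $\bar x$ is a complement of the kernel. By the constant rank theorem, each level set of $\Psi$ near $\bar x$ meets $W'$ locally in exactly one point. Write the point on the level set of $x$ as $(x^1,\bar x^2+Q(x))$, with $Q(x)\in V(\bar x)^\perp\cong\mathbb R^{\kappa+1}$.

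The map $Q$ is definable and smooth. On $W'$ it is $x\mapsto x^2-\bar x^2$, which is a submersion because $\nabla_1s\ne0$. Hence $Q$ is a submersion near $\bar x$. Differentiate the identity $s(x^1,\bar x^2+Q(x))=0$ along $\xi\in\ker DQ(x)$. The gradient $\nabla_1s$ has the same direction at this point as at $x$, so we obtain $\xi^1\in T_1$. Tangency to $W$ then gives $\xi^2\in T_2$. ∎

The construction below splits $s$ into one term for each leader near a level set of $Q$, and smooths the terms separately. The additional parameters select the level set.

**Theorem 4.7.** Suppose that Assumption 3.1 holds and that $X$ contains a kink. Suppose also that every kink in $X$ is shared and has a separating map of order $\rho$. Then there is a $(\rho+1)$-parameter smoothing scheme with the following properties.

- (a) For all $C^1$ costs, every reachable point is a C-stationary Nash equilibrium.
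- (b) For all $C^\infty$ costs and almost every $q\in\mathbb R^n$, every C-stationary Nash equilibrium in $\operatorname{int}X$ for the costs $\theta^\nu+\langle q^\nu,x^\nu\rangle$ is reachable.

In particular, the scheme is complete.

*Proof. Step 1: local construction.* Near a kink, write $W$ as a graph and extend $Q$ to be constant in the dependent coordinate. On a small closed ball, $\Gamma=(s,Q)$ is a submersion. Put $E=(\nabla\Gamma^\top\nabla\Gamma)^{-1}\nabla\Gamma^\top$. On $W$, each $a_\nu$ is orthogonal to $\ker D\Gamma\subset\mathcal D$, so $\nabla\Gamma Ea_\nu=a_\nu$ there. Hence $\nabla\Gamma Ea_\nu=a_\nu+O(|s|)$ on the ball. For $\pi\in\mathbb R^\rho$, define
$$
R(x)=\Gamma(x)-(0,\pi),\qquad\ell_\nu=\langle Ea_\nu,R\rangle.
$$
Since $E\nabla s=(1,0,\dots,0)$ and $|s|\le\|R\|$,
$$
\sum_\nu\ell_\nu=s,\qquad\nabla\ell_\nu=a_\nu+O(\|R\|).\tag{7}
$$
All constants in this step are independent of $\pi$ and $\varepsilon$.

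For $\varepsilon\in(0,1]$, put
$$
u_0=\sqrt{s^2+\varepsilon^6},\qquad
\Delta=\sum_\nu\sqrt{\ell_\nu^2+\varepsilon^6}-u_0,\qquad
u=u_0+\frac{\varepsilon^2}{\varepsilon^2+\|R\|^2}\cdot\frac{\varepsilon^2\Delta}{\varepsilon^2+\Delta}.
$$
The local response is $y^0+cu$. The triangle inequality gives $\Delta\ge0$. Therefore $u\ge\varepsilon^3$ and $0\le u-|s|\le2\varepsilon^2$. Set
$$
\vartheta=\frac{\varepsilon^2}{\varepsilon^2+\|R\|^2}\Big(\frac{\varepsilon^2}{\varepsilon^2+\Delta}\Big)^2\in(0,1].
$$
The first fraction in $u$ has gradient $O(1/\varepsilon)$, and the second is at most $\varepsilon^2$. Also $\vartheta\|R\|\le\varepsilon$. With (7), this gives
$$
\nabla u=\sum_\nu t^\varepsilon_\nu a_\nu+O(\varepsilon),\qquad
t^\varepsilon_\nu:=(1-\vartheta)\frac{s}{u_0}+\vartheta\frac{\ell_\nu}{\sqrt{\ell_\nu^2+\varepsilon^6}}\in[-1,1].\tag{8}
$$
Off $W$ we have $\vartheta\le\varepsilon^2/s^2$, so $t_\nu^\varepsilon\to\operatorname{sign}s$ locally uniformly.

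By (2) and (8), the Jacobians of the local responses have three properties:

- they are bounded;
- they converge to $\nabla y$ locally uniformly off the kinks;
- along $x^k\to x$ and $\varepsilon_k\to0$, every limit of their $\nu$th blocks belongs to $\partial_\nu y(x)$.

*Step 2: patching, and proof of (a).* Cover $X$ by finitely many open balls $B'_i$ such that, on the ball $B_i$ of twice the radius, either Step 1 applies or the closure contains no kink. Let $y^i_{\varepsilon,\pi}$ be the local response in the first case and $y$ in the second.

Choose semialgebraic $C^1$ functions $\beta_i$ with values in $[0,1]$, equal to $1$ on $B'_i$ and compactly supported in $B_i$. For each $j$, order the indices with $j$ first, and put $\chi_{ji}=\beta_i\prod_{i'\text{ before }i}(1-\beta_{i'})$. These functions form a partition of unity near $X$, with $\chi_{jj}=1$ on $B'_j$. Define
$$
y_p=\sum_i\chi_{ji}\,y^i_{\varepsilon,\pi},\qquad p=(j,\varepsilon,\pi).
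$$
The parameter set has dimension $\rho+1$, and $e(p)=O(\varepsilon^2)$. Since $\sum_i\nabla\chi_{ji}=0$,
$$
\nabla y_p=\sum_i\chi_{ji}\nabla y^i_{\varepsilon,\pi}+O(\varepsilon^2).
$$
The sets $\partial_\nu y(x)$ are convex, so $\nabla y_p$ inherits the three properties above. In particular, $(y_p)$ is a smoothing scheme.

Next, $e(p)\to0$ forces $\varepsilon\to0$. To see this, fix a kink $x\in X$. By (1), the directional derivatives of $y$ at $x$ along $\xi$ and $-\xi$ sum to $2c|\langle\nabla s,\xi\rangle|$. So the vectors $c(x)$ from the different balls are positive multiples of each other. As $u\ge\varepsilon^3$, the error at $x$ is at least a constant times $\varepsilon^3$.

Now let stationary equilibria $x^k$ converge to $x$, with $e(p_k)\to0$. Along a subsequence, the $\nu$th block of $F_{p_k}(x^k)$ converges to an element of $\partial_\nu\Theta^\nu(x)$. Passing to the limit in the VI proves (a).

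*Step 3: proof of (b).* Let $F=(\nabla_\nu\Theta^\nu)_\nu$ off the kinks. By Sard's theorem, for almost every $q$ the value $-q$ is regular for $F$. It is also regular for the restriction of $\Phi$ to $W\times\mathcal F$, for each of the finitely many balls and each relatively open face $\mathcal F$ of $[-1,1]^N$. Absorb such a $q$ into the costs, and let $x^*\in\operatorname{int}X$ be C-stationary.

If $x^*$ is not a kink, it is a regular zero of $F$, and $F_p\to F$ uniformly near it. Lemma 2.2 shows that it is reachable.

Otherwise choose $j$ with $x^*\in B'_j$, and choose $t^*$ with $\Phi(x^*,t^*)=0$. For $w\in W$ near $x^*$ and $t\in[-1,1]^N$, put
$$
\tau_\nu=\frac{t_\nu}{\sqrt{1+\varepsilon-t_\nu^2}},\qquad
x=w+\varepsilon^3\sum_\nu\tau_\nu\frac{a_\nu(w)}{\|a_\nu(w)\|^2},\qquad
p=(j,\varepsilon,Q(w)).
$$
Since $|\tau_\nu|\le\varepsilon^{-1/2}$, both $x-w$ and $R(x)$ are $O(\varepsilon^{5/2})$. By (7) and the orthogonality of the $a_\nu$, we have $\ell_\nu(x)=\varepsilon^3\tau_\nu+O(\varepsilon^5)$. Thus $\Delta=O(\varepsilon^{5/2})$ and $\vartheta\to1$. Because $\tau_\nu/\sqrt{1+\tau_\nu^2}=t_\nu/\sqrt{1+\varepsilon}$, formula (8) gives $t^\varepsilon_\nu\to t_\nu$ uniformly.

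Hence the continuous maps $(w,t)\mapsto F_p(x)$ converge uniformly to $\Phi$. Apply Lemma 2.2 on $W\times\mathcal F$, where $\mathcal F$ is the face containing $t^*$. We obtain zeros of $F_p$ that tend to $x^*$ as $\varepsilon\to0$. They lie in $X$ for small $\varepsilon$, so $x^*$ is reachable. ∎

**Corollary 4.8.** Suppose that Assumption 3.1 holds, that all kinks in $O$ are shared and have twist $\kappa$, and that one of them lies in $\operatorname{int}X$. Suppose that $N=2$, or that the switching surface is aggregative near each kink. Then the least number of parameters of a complete smoothing scheme is exactly $N+\kappa$.

*Proof.* Combine Theorem 4.4, Proposition 4.6 and Theorem 4.7. ∎

**Remark 4.2.** The term $\kappa$ is the price of giving all leaders the same response. Near a shared kink, let leader $\nu$ instead use its own response $y^0+c\sqrt{(s+\pi_\nu)^2+\varepsilon^6}$, with $\pi_N=0$. In Step 3, take $x=w+\varepsilon^3\tau_N\nabla s(w)/\|\nabla s(w)\|^2$ and $\pi_\nu=\varepsilon^3(\tau_\nu-\tau_N)$. Then $s(x)+\pi_\nu=\varepsilon^3\tau_\nu+O(\varepsilon^5)$, and the rest of that step is unchanged. So (b) holds near the kink with $N$ parameters, whatever the twist.

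## 5 Examples

The first example exhibits the failure for the method of [9] in a quadratic game.

**Example 5.1.** Let $X=[-1,1]^2$ and $s=x_1-x_2$. One follower minimizes $\frac12(y-s)^2$ subject to $0\le y\le3$, so that $2y(x)-s=|s|$ on $X$. The leaders' costs are
$$
\theta^1=2y-s-\frac{s^2}{8}-8x_1x_2-\frac{x_1}2,\qquad
\theta^2=2y-s-\frac{s^2}{8}+8x_1x_2-\frac{x_2}2.
$$
Each reduced cost is strictly concave in the leader's own variable on either side of the kink. So a best response is $1$, $-1$, or the rival's strategy. At $(1,-1)$ and $(-1,1)$, leader 1 gains by matching the rival. At $(\tau,\tau)$, the deviations to $\pm1$ change the costs by $\frac18$ times
$$
(1-\tau)(3-63\tau),\quad(1+\tau)(11+63\tau),\quad(1-\tau)(3+65\tau),\quad(1+\tau)(11-65\tau).
$$
Hence the LF Nash equilibria are the points $(\tau,\tau)$ with $-3/65\le\tau\le1/21$.

The smoothed response of [9] solves $y-s-\varepsilon^2/y+\varepsilon^2/(3-y)=0$. It depends only on $s$, and $t:=2\,dy_\varepsilon/ds-1$ lies in $(-1,1)$. The VI has the mapping
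$$
F_\varepsilon(x)=\Big(t-\frac s4-8x_2-\frac12,\ \ -t+\frac s4+8x_1-\frac12\Big).
$$
At a solution, $x_1=\pm1$ forces $x_2=\mp1$, while $x_2=\pm1$ forces $x_1=\pm1$. So every solution is interior. Adding the two components gives $s=1/8$, and the solution is therefore unique for every $\varepsilon>0$.

At $s=1/8$ we have $t\to1$ as $\varepsilon\to0$, so the solutions converge to $(47/256,15/256)$. This point is stationary, in agreement with [9], but each leader is at a strict local *maximum* of its cost there. By Corollary 4.8, applied with $O=\{|s|<3\}$, exactly two parameters are needed for this follower.

**Example 5.2.** Let $x^\nu\in\mathbb R^d$, and let one follower solve
$$
\min_y\ \tfrac12\|y-(x^1+\dots+x^N)\|^2\quad\text{s.t.}\quad\|y\|^2\le1.
$$
The kinks are the points with $\|\sum_\nu x^\nu\|=1$. They are shared, and the switching surface is aggregative with $d-1$ nonzero principal curvatures. If $\operatorname{int}X$ contains a kink, the least number of parameters of a complete scheme is therefore $N+d-1$. For two leaders, the accuracy parameter must be supplemented by as many numbers as a leader has variables.

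## 6 Conclusion

We have shown that a definable, uniformly Lipschitz smoothing of the followers' response needs at least $N+\kappa$ parameters when there is an interior shared kink of twist $\kappa$. With fewer, it misses every equilibrium of an open set of games. In the presence of such a kink, the stationarity guarantee of [9] therefore cannot be strengthened to a guarantee of approaching a Nash equilibrium by any other one-parameter scheme. When all kinks are shared and of constant twist, the bound is exact for two leaders and for aggregative switching surfaces.

The matching scheme parametrizes the equilibria, and we do not give a rule for choosing its parameters. We also do not know whether the bound is attained for three or more leaders with a general switching surface. The exact number when several constraints are degenerate at the same point remains open as well.
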